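# Sharp Feedback Margins for Coupled Evolution Inclusions with a Translated Convex Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a semilinear evolution inclusion coupled with a sweeping process whose constraint is a convex set $C\subset\mathbb R^d$ translated by a $\lambda$-Lipschitz function of the state. Solutions exist for all $\lambda<1$, whatever the shape of $C$. We ask how large $\lambda$ may be, for a given shape, before uniqueness and continuity of solution sets and optimal values are lost, and we call this threshold the feedback margin. First, we characterize the convex sets of margin $1$ by an Osgood-type condition along boundary paths. Second, we prove that a set with $C^1$ boundary has margin $0$ or $1$, and that no margin lies strictly between $1/\sqrt2$ and $1$. Third, we determine the margin of all planar sets, polyhedra, and transversal intersections of $C^{1,1}$ sets. For the last two classes, the solution set is Lipschitz in the parameters whenever $\lambda$ is below the margin.

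## 1. Introduction

Let $E$ be a separable Hilbert space, $H=\mathbb R^d$, $I=[0,b]$, and $(\Xi,d_\Xi)$ a metric space. Let $C\subsetneq H$ be closed and convex with nonempty interior.

**Problem 1.** Given $\eta\in\Xi$, find $x:I\to E$ and $u:I\to H$ such that
$$
\begin{cases}
\dot x(t)\in Ax(t)+F(t,x(t),u(t),\eta),\\
\dot u(t)\in-N_{C+\gamma(t,u(t),\eta)}(u(t))+G(t,x(t),u(t),\eta),\\
x(0)=x_0(\eta),\qquad u(0)=u_0(\eta).
\end{cases}
$$

The feedback $\gamma$ is $\lambda$-Lipschitz in $u$, with $\lambda<1$. The remaining hypotheses are listed in Section 3. Let $\mathcal S(\eta)\subset C(I,E)\times C(I,H)$ be the solution set. We call $C$ **$\lambda$-stable** if the following hold for all data with feedback constant $\lambda$:

- **(S1)** $\mathcal S(\eta)$ is a singleton when $F$ and $G$ are single-valued.
- **(S2)** $\mathcal S$ is Painlevé–Kuratowski continuous.
- **(S3)** The value $m(\eta)=\min_{\mathcal S(\eta)}\mathcal J(\cdot,\cdot,\eta)$ is continuous for every continuous cost $\mathcal J$.

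**Problem 2.** Determine the **feedback margin**
$$\lambda_*(C):=\sup\{\lambda\in[0,1): C\text{ is }\lambda\text{-stable}\}.$$
In particular, for which shapes does $\lambda<1$ suffice?

### 1.1. Motivating Benchmarks

Du, Mordukhovich, and Zeng [4] develop a sensitivity and control theory for coupled inclusions with state-dependent maximal monotone operators. Besides $\lambda<1$, they assume a hypomonotonicity condition. All their benchmarks have the form of Problem 1, with $C$ a half-line, a quadrant, or a ball.

The ball benchmark does not satisfy the hypomonotonicity condition (Example 6.3), yet its computed trajectories respond linearly to perturbations. This suggests that the shape of the constraint can supply stability by itself.

### 1.2. Related Work and Gaps

Existence for state-dependent sweeping processes with $\lambda<1$ goes back to Kunze and Monteiro Marques [10]. Uniqueness under hypomonotonicity is due to Le [11].

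*Smooth constraints.* The closest work is that of Brokate, Krejčí, and Schnabel [3]. They prove uniqueness and Lipschitz dependence under a smallness condition, when the gradient of the squared Minkowski functional is Lipschitz in all variables. They also give a nonuniqueness example in which this regularity is only slightly violated. Extensions appear in [8, 13]. This approach requires differentiable feedback and uses Lipschitz continuity of the stop operator in $W^{1,1}$. For $C^1$ sets, the latter forces a Lipschitz normal [7].

*Polyhedra.* The polyhedral Skorokhod map is Lipschitz in the uniform norm [5, 9]. This gives uniqueness for small $\lambda$, without identifying the threshold. The flat norms used below are a homogeneous variant of the convex set of Dupuis and Ishii [5].

*Counterexamples.* Ballard [1] found nonuniqueness for arbitrarily small friction. Separating two trajectories through infinitely many scales is familiar from Mandelbaum's example for oblique reflection; see [2]. Gassiat [6] obtained an Osgood threshold for a reflected equation in terms of its driving signal.

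To our knowledge, no necessary and sufficient condition on the shape was known.

### 1.3. Contributions

We define a geometric constant $\mu_C$ in (2.3) and prove the following.

- Every $C$ satisfies $\lambda_*(C)\le\mu_C$. Above $\mu_C$, properties (S1)–(S3) all fail, already with $F=G=\{0\}$.
- Equality holds for $C^1$ sets, planar sets, polyhedra, and transversal intersections of $C^{1,1}$ sets (Theorem 5.1).
- The sets of margin $1$ are characterized in every dimension (Theorem 5.2).
- For polyhedra and transversal $C^{1,1}$ intersections, $\mathcal S$ is Lipschitz in the Hausdorff metric below the margin (Proposition 5.2). For these systems, this gives the quantitative stability asked for in [4, Section 7].

Some resulting values, for $d\ge2$, are as follows.

| $C$ | $\lambda_*(C)$ |
|---|---|
| $\ell_q$ ball, $2\le q<\infty$ | $1$ |
| $\ell_q$ ball, $1<q<2$ | $0$ |
| cube or orthant | $1/\sqrt d$ |
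| regular $N$-gon, $N\ge4$ | $\sin(\pi/N)$ |
| circular cone in $\mathbb R^3$ | $0$ |

### 1.4. Notation

We write $\mathbb B(y,r)$ for a closed ball, $d_C$ for the distance to $C$, $T_C(p)$ for the tangent cone, and $\mathcal H$ for the Hausdorff metric. Normals point outward. A *corner* is a boundary point with more than one unit normal, so $\partial C$ is $C^1$ exactly when there are no corners. Constants $c$ may change from line to line.

### 1.5. Outline of the Paper

Sections 2 and 3 contain the geometric and analytic preliminaries. Section 4 proves instability and Section 5 proves stability. Examples and open questions follow in Sections 6 and 7.

## 2. Preliminaries

**Lemma 2.1.**

(i) Let $a:I\to H$ be absolutely continuous, $g\in L^\infty(I,H)$, and $u_0\in C+a(0)$. Then $\dot u\in-N_C(u-a)+g$, $u(0)=u_0$, has a unique absolutely continuous solution, and $|\dot u-g|\le|g|+|\dot a|$ a.e.

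(ii) If $v_i\to v$ uniformly, $\xi_i\rightharpoonup\xi$ in $L^2(I,H)$, and $\xi_i\in N_C(v_i)$ a.e., then $\xi\in N_C(v)$ a.e.

(iii) If $y\in C$ and all unit normals of $C$ on $\mathbb B(y,|z|)$ lie within $\beta$ of a vector $n$, then
$$d_C(y+z)\le\langle z,n\rangle^++\beta|z|.\tag{2.1}$$

*Proof.* After subtracting $\int_0^tg$, existence and uniqueness in (i) are Moreau's theorem [12]. The bound follows because $g-\dot u$ is orthogonal to $\dot u-\dot a$ a.e. For (ii), pass to the limit in $\int_J\langle\xi_i,y-v_i\rangle\le0$, for $y\in C$ and measurable $J\subset I$.

For (iii), suppose $y+z\notin C$. Let $\bar y$ be its projection onto $C$, and let $\bar n$ be the unit vector along $y+z-\bar y$. Then $|\bar y-y|\le|z|$ and $d_C(y+z)=\langle y+z-\bar y,\bar n\rangle\le\langle z,\bar n\rangle$. ∎

The next notion measures the effect of a corner.

**Definition 2.1.** Let $\mathcal N$ be a set of unit vectors. A norm $W$ on $H$ is **$\lambda$-flat** for $\mathcal N$ if $s\mapsto W(z+sn)$ is constant near $0$ whenever $n\in\mathcal N$ and $|\langle z,n\rangle|<\lambda|z|$. Let $\mu(\mathcal N)$ be the supremum of those $\lambda\in[0,1]$ for which such a norm exists.

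If $W$ is $\lambda$-flat with $\lambda>0$, the convex function $s\mapsto W(z+sn)$ is minimal at $s=-\langle z,n\rangle$. Its directional derivative therefore satisfies
$$W'(z;n)\le0\quad\text{if } n\in\pm\mathcal N\text{ and }\langle z,n\rangle<\lambda|z|.\tag{2.2}$$

**Lemma 2.2.**

(i) The value $\mu(\mathcal N)$ is unchanged if one uses norms on $V=\operatorname{span}\mathcal N$ instead of $H$.

(ii) If $\mathcal N$ consists of $q$ orthonormal vectors, then $\mu(\mathcal N)=1/\sqrt q$.

(iii) If $n'\ne\pm n$, then $\mu(\{n,n'\})=\frac12\min\{|n-n'|,|n+n'|\}$.

*Proof.* (i) Flat norms restrict to $V$. Conversely, let $W_0$ be $\lambda_1$-flat on $V$ and let $\lambda<\lambda_1$. With $z_V$ the orthogonal projection, put
$$W(z)=\max\{W_0(z_V),L|z-z_V|\}.$$
Suppose $|\langle z,n\rangle|<\lambda|z|$. If the second term is strictly larger, $W$ is locally constant along $n$. Otherwise $\lambda|z|\le\lambda_1|z_V|$, provided $L$ was chosen large, and both terms are locally constant along $n$.

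(ii), (iii) If $W$ is $\lambda$-flat, no $z\in V\setminus\{0\}$ satisfies $|\langle z,n\rangle|<\lambda|z|$ for all $n\in\mathcal N$. Indeed, a subgradient $w\in\partial W(z)$ would be orthogonal to $V$, giving $W(z)=\langle w,z\rangle=0$. Taking $z=\sum_{n\in\mathcal N}n$ in (ii) and $z=n\pm n'$ in (iii) proves the upper bounds.

For the lower bound in (ii), use $\max_n|\langle z,n\rangle|$ on $V$. In (iii), call the asserted value $\mu_0$ and use $\max\{d_{\mathbb Rn},d_{\mathbb Rn'}\}$. On $V$ we have $\langle z,n\rangle^2+\langle z,n'\rangle^2\ge2\mu_0^2|z|^2$. Hence this norm equals $d_{\mathbb Rn}$ wherever $|\langle z,n\rangle|<\mu_0|z|$, and symmetrically for $n'$. ∎

For $p\in\partial C$, let $\mathcal N(p)$ be the set of unit normals of $T_C(p)$ at those of its boundary points that are not corners. For a polyhedron, these are the normals of the facets through $p$. A closed convex set with interior is the intersection of its supporting half-spaces at non-corner points [14, Theorem 18.8]. Thus $\mathcal N(p)$ is a singleton exactly when $p$ is not a corner, and it is infinite if $T_C(p)$ is not polyhedral.

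The second notion measures the effect of curvature. Let $\omega(y,r)$ be the diameter of the set of unit normals at points of $\partial C\cap\mathbb B(y,r)$.

**Definition 2.2.** A **ladder** is a sequence $(y_k)_{k\ge k_0}$ in $\partial C$ such that
$$\omega(y_k,2^{2-k})\to0,\qquad \sum_k\Big(|y_k-y_{k+1}|+\frac{2^{-k}}{\omega(y_k,2^{-k})}\Big)<\infty .$$

Thus a ladder records a failure of Osgood's condition for the normal along a path of finite length. We set
$$
\mu_C:=\begin{cases}0&\text{if }\partial C\text{ contains a ladder},\\ \inf_{p\in\partial C}\mu(\mathcal N(p))&\text{otherwise.}\end{cases}\tag{2.3}
$$

## 3. Assumptions and Preliminary Results

The data satisfy the following hypotheses for some $K>0$.

- **$H(A)$** $A$ generates a $C_0$-semigroup $T(t)$ that is compact for $t>0$.
- **$H(\gamma)$** $|\gamma(t,u,\eta)-\gamma(s,u',\eta')|\le K|t-s|+\lambda|u-u'|+Kd_\Xi(\eta,\eta')$.
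- **$H(F,G)$** $F$ and $G$ have nonempty closed convex values bounded by $K$. They are measurable in $t$ and $K$-Lipschitz in $(x,u,\eta)$ for $\mathcal H$.
- **$H(0)$** $x_0$ and $u_0$ are $K$-Lipschitz, and $u_0(\eta)\in C+\gamma(0,u_0(\eta),\eta)$.

A solution comes with measurable selections $f,g$ of $F,G$ along it. The component $x$ is the mild solution for $f$, and $u$ is absolutely continuous. We write
$$v=u-\gamma(\cdot,u,\eta)\in C,\qquad \xi=g-\dot u\in N_C(v).$$
Lemma 2.1(i) gives $|\dot u|\le3K+\lambda|\dot u|$. With $R=3K/(1-\lambda)$, it follows that
$$|\dot u|\le R,\qquad|\xi|\le R,\qquad|\dot v|\le2R.\tag{3.1}$$

**Lemma 3.1.** Problem 1 has a solution when $F,G$ are replaced by any Carathéodory selections. If $\eta_i\to\eta$ and $(x_i,u_i)\in\mathcal S(\eta_i)$, then a subsequence converges uniformly to an element of $\mathcal S(\eta)$, with weak $L^2$ convergence of the selections.

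*Proof.* Consider pairs $(x,u)$ with $x$ continuous, $u(0)=u_0(\eta)$, and $u$ $R$-Lipschitz. Insert such a pair into the selections and into $\gamma$, and solve the two decoupled problems. The new second component is again $R$-Lipschitz, since $3K+\lambda R=R$.

This map is continuous by Lemma 2.1(i),(ii). Its range is relatively compact by the Arzelà–Ascoli theorem and the standard compactness of $f\mapsto\int_0^\cdot T(\cdot-s)f(s)\,ds$ from $L^2(I,E)$ to $C(I,E)$. Schauder's theorem gives a solution.

The same compactness gives the subsequence in the second assertion. Its limit is a solution by Mazur's lemma, $H(F,G)$, and Lemma 2.1(ii). ∎

Taking minimal-norm selections shows that $\mathcal S(\eta)\neq\emptyset$.

We mark the quantities of a second solution by primes, and put
$$\delta=u-u',\qquad D(t)=d_\Xi(\eta,\eta')+\max_{s\le t}|\delta(s)|.$$
Two solutions are **matched** if, a.e.,
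$$\|f-f'\|_E+|g-g'|\le2K\big(\|x-x'\|_E+|\delta|+d_\Xi(\eta,\eta')\big).$$
For matched solutions, Grönwall's inequality in the mild equation gives a constant $c_1\ge1$ such that, at almost every time $t$,
$$\|x-x'\|_E+|g-g'|+|v-v'|\le c_1D(t).\tag{3.2}$$

**Lemma 3.2.** Every solution for $\eta$ is matched with a solution for any given $\eta'$. If matched solutions with the same parameter always coincide, then (S1)–(S3) hold.

*Proof.* For the first assertion, apply Lemma 3.1 to the Carathéodory selections obtained by projecting $f(t)$ onto $F(t,\cdot,\cdot,\eta')$ and $g(t)$ onto $G(t,\cdot,\cdot,\eta')$.

If $F,G$ are single-valued, any two solutions are matched, which gives (S1). Now let $\eta_i\to\eta$, and choose solutions for $\eta_i$ matched with a given $(x,u)\in\mathcal S(\eta)$. By convexity, the matching inequality passes to weak limits of the selections. Every cluster point is therefore $(x,u)$. With Lemma 3.1, this proves (S2).

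Approximating a minimizer in this way gives $\limsup m(\eta_i)\le m(\eta)$. Applying Lemma 3.1 to minimizers gives $\liminf m(\eta_i)\ge m(\eta)$. ∎

## 4. Loss of Uniqueness and Discontinuity of Optimal Values

We first describe how the difference of two trajectories can move.

A **$\lambda$-push** based at $y\in\partial C$ is an oriented segment $[z,z']$ such that, for some sign $\sigma=\pm1$,
$$\sigma(z'-z)\in N_C(y),\qquad d_C(y+\sigma\zeta)\le\lambda|\zeta|\quad\text{for all }\zeta\in[z,z'].$$
A **$\lambda$-chain** is a finite polygon $z_0,\dots,z_N$ whose edges are $\lambda$-pushes, based at $y_1,\dots,y_N$. Its **cost** is $\sum|z_i|+\sum|y_i-y_{i+1}|$.

We say that $C$ has a **$\lambda$-escape** if there is a sequence of $\lambda$-chains with uniformly bounded costs and base points, whose initial vertices tend to $0$ and whose final vertices stay bounded away from $0$.

**Lemma 4.1.** If $C$ has a $\lambda$-escape and $\lambda<\lambda'<1$, then (S1)–(S3) all fail for some data with feedback constant $\lambda'$ and $F=G=\{0\}$.

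*Proof.* **Step 1: Two trajectories.** To each chain we associate a curve $(u,u',v,v')$, starting with $u'=0$, along which $\zeta=u-u'$ traverses the chain.

- During a push at $y$ with $\sigma=1$, keep $u$ fixed and set $v'=y$, $v=\operatorname{proj}_C(y+\zeta)$.
- During a push with $\sigma=-1$, keep $u'$ fixed and set $v=y$, $v'=\operatorname{proj}_C(y-\zeta)$.
- Between pushes, keep $u,u'$ fixed and interpolate $(v,v')$ linearly.

Throughout,
$$-\dot u\in N_C(v),\quad-\dot u'\in N_C(v'),\quad|(u-v)-(u'-v')|\le\lambda|u-u'|.\tag{4.1}$$
Between pushes, the last inequality follows from convexity.

During a push, $v$ and $v'$ lie within $|\zeta|$ of the base point. Hence the length of the curve is at most a constant times the cost. Parameterize the curves on $I$ at constant speed. The Arzelà–Ascoli theorem and Lemma 2.1(ii) give a Lipschitz limit satisfying (4.1), with $u(0)=u'(0)=0$ and $u(b)\ne u'(b)$.

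**Step 2: The feedback.** On the graphs of $u$ and $u'$, define
$$\gamma_0(t,u(t))=u(t)-v(t),\qquad\gamma_0(t,u'(t))=u'(t)-v'(t).$$
By (4.1), this is consistent. On the union of the graphs, for suitable $L$ and $K$,
$$|\gamma_0(t,y)-\gamma_0(s,y')|\le L|t-s|+\lambda|y-y'|\le\big(K^2|t-s|^2+\lambda'^2|y-y'|^2\big)^{1/2}.$$
Kirszbraun's theorem extends $\gamma_0$ to $I\times H$ with the last bound.

**Step 3: The parameter.** For $\eta\in[0,1]$, put
$$\gamma(t,y,\eta)=\gamma_0\big(t,\;y-\operatorname{proj}_{\mathbb B(0,\eta)}(y-u'(t))\big),$$
and take zero initial data. The inner map is $1$-Lipschitz in $y$ and in $\eta$, and Lipschitz in $t$. So $H(\gamma)$ holds with $\lambda'$.

For $\eta=0$, both $u$ and $u'$ are solutions. For $\eta>0$, the feedback is independent of $y$ in the tube $|y-u'(t)|\le\eta$. By Lemma 2.1(i), a solution equals $u'$ as long as it stays in this tube, and hence it never leaves it. Thus (S1) and (S2) fail.

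For the terminal cost $y\mapsto|y-u(b)|^2$, we have $m(0)=0$, whereas $m(\eta)=|u'(b)-u(b)|^2>0$ for all $\eta>0$. ∎

**Proposition 4.1.** If $\partial C$ contains a ladder, then $C$ has a $\lambda$-escape for every $\lambda\in(0,1)$.

*Proof.* Put $\kappa=\lambda/4$. Choose unit normals $n_k,n_k'$ at points of $\mathbb B(y_k,2^{-k})$ with $|n_k-n_k'|=\theta_k:=\omega(y_k,2^{-k})$.

Fix $k$ so large that $\theta_k\le\kappa^2/8$ and $\omega(y_k,2^{2-k})\le2\kappa$. Write $r=2^{-k}$ and drop the index from $n_k,n_k',\theta_k$. By (2.1), a segment in $\mathbb B(0,2r)$ with direction $\sigma n$ or $\sigma n'$ is a $\lambda$-push if its points satisfy
$$\sigma\langle\zeta,n\rangle\le2\kappa|\zeta|.\tag{4.2}$$

Let
$$Z_k=\{z:\ |z|\le2^{-k},\ d_{\mathbb Rn_k}(z)\ge\kappa2^{-k}/8\}.$$
We join any $z\in Z_k$ to $Z_{k-1}$ by a chain of cost at most $cr/\theta$, with $c$ independent of $k$.

**Step 1: Projection.** Move from $z$ to $z_1=z-\langle z,n\rangle n$. The left side of (4.2) is nonpositive on this segment, and $\kappa r/8\le|z_1|\le r$.

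**Step 2: Growth.** Choose $e=\pm(n-n')/\theta$ with $\langle e,z_1\rangle\ge0$. Choose $l\in[0,r]$ such that $z_2=z_1+le$ has norm $r$. Note that $|\langle e,n\rangle|=\theta/2$.

Divide $[z_1,z_2]$ into $N=\lceil8/(\kappa^2\theta)\rceil$ equal pieces. Replace each piece by two edges $\pm sn$ and $\mp sn'$, where $s=l/(N\theta)\le\kappa^2r/8$. The resulting polygon lies within $s$ of $[z_1,z_2]$, so its points satisfy
$$|\zeta|\ge\frac34\cdot\frac{\kappa r}8,\qquad|\langle\zeta,n\rangle|\le\frac{r\theta}2+s\le\frac32\cdot\frac{\kappa^2r}8 .$$
Thus (4.2) holds.

**Step 3: Adjustment.** Put $z_3=z_2+\kappa rn$. On $[z_2,z_3]$ we have $|\zeta|\ge3r/4$ and $|\langle\zeta,n\rangle|\le3\kappa r/2$, so this segment is also a push.

The parallelogram spanned by $z_2,z_3$ has area at least $\kappa r^2\sqrt{1-\theta^2/4}>3\kappa r^2/4$. If both vectors were within $\kappa r/4$ of $\mathbb Rn_{k-1}$, its area would be at most $(|z_2|+|z_3|)\kappa r/4\le3\kappa r^2/4$. Hence $z_2$ or $z_3$ belongs to $Z_{k-1}$, and we stop there.

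We have used at most $2N+2$ pushes, all based in $\mathbb B(y_k,r)$, which proves the cost bound. Now start in $Z_k$ with $k$ arbitrarily large, and concatenate down to a fixed index $k_1$. The final vertex lies in $Z_{k_1}$. The total cost is at most $c\sum_k(2^{-k}/\theta_k+|y_k-y_{k+1}|)<\infty$. ∎

**Proposition 4.2.** If $p\in\partial C$ and $\mu(\mathcal N(p))<\lambda<1$, then $C$ has a $\lambda$-escape.

*Proof.* Fix $\lambda_1\in(\mu(\mathcal N(p)),\lambda)$.

**Step 1: Expanding products.** Consider the projections
$$Q_{n,w}z=z+\langle w-n,z\rangle n,\qquad n\in\mathcal N(p),\quad w\perp n,\quad|w|\le\frac{\lambda_1}{\sqrt{1-\lambda_1^2}}.$$
Each has kernel $\mathbb Rn$. For fixed $n$, the union of their ranges is the band $\{z:|\langle z,n\rangle|\le\lambda_1|z|\}$.

Following the extremal norm construction of [15], put $W_0(z)=\sup_P|Pz|$, where $P$ ranges over all finite products of these projections, including the identity. The set $U=\{W_0<\infty\}$ is an invariant subspace.

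Suppose $0\ne z\in U$. For each $n$, the vectors $w-n$ span $H$, so some $Q_{n,w}z-z$ is a nonzero multiple of $n$. Hence $W_0$ is a norm on $\operatorname{span}\mathcal N(p)$. Two points of the band that differ by a multiple of $n$ are images of one another under suitable $Q_{n,w}$, so they have the same $W_0$-norm. Thus $W_0$ is $\lambda_1$-flat, contradicting Lemma 2.2(i).

Therefore $U=\{0\}$. By compactness of the sphere, there is a finite list of products such that every $z$ satisfies $|Pz|\ge3|z|$ for some $P$ in the list.

Write this product as $P=Q_N\cdots Q_1$. Put $z_0=z\ne0$ and $z_i=Q_iz_{i-1}=z_{i-1}+s_in_i$. Every $\zeta\in[z_{i-1},z_i]$ satisfies $Q_N\cdots Q_i\zeta=Pz$. Hence, with $c_0$ depending only on the list,
$$c_0^{-1}|z|\le|\zeta|\le c_0|z|,\qquad \operatorname{sign}(s_i)\langle\zeta,n_i\rangle\le\lambda_1|\zeta|.\tag{4.3}$$
The last inequality holds because $\operatorname{sign}(s_i)\langle\zeta,n_i\rangle/|\zeta|$ is nondecreasing along the segment, and $z_i$ lies in the band.

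**Step 2: Approximate normals.** Let $n\in\mathcal N(p)$ and $\beta>0$. We claim that, for small $r$, there is $y\in\partial C$ with $|y-p|=O(r)$ such that all unit normals on $\mathbb B(y,r)$ lie within $\beta$ of $n$.

Let $n$ be the unique unit normal of $T_C(p)$ at $\bar y$. As $t\downarrow0$, the sets $C_t=(C-p)/t$ increase to a dense subset of $T_C(p)$. Any limit of their unit normals at points tending to $\bar y$ therefore equals $n$. So, for some $\rho>0$ and all small $t$, the unit normals of $C_t$ on $\mathbb B(\bar y,2\rho)$ lie within $\beta$ of $n$. The boundary points $y_t=\operatorname{proj}_{C_t}(\bar y+n)$ tend to $\bar y$. Take $t=r/\rho$ and $y=p+ty_t$.

**Step 3: Iteration.** Apply Step 2, with $r=2c_0|z|$, to the finitely many normals in the list. Replace each edge $s_in_i$ by $s_i\tilde n_i$, where $\tilde n_i$ is a unit normal at the point just found. This moves the polygon by $O(\beta|z|)$.

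Fix $\beta$ small. By (4.3) and (2.1), for all small $z\neq0$ the new polygon is a $\lambda$-chain from $z$ to a point $\tilde z$ with $2|z|\le|\tilde z|\le2c_0|z|$. Its cost and the distances of its base points from $p$ are $O(|z|)$. Start arbitrarily near $0$ and iterate until the norm exceeds a fixed small number. The total cost is bounded by a geometric series. ∎

## 5. Sensitivity Analysis Below the Margin

Fix $p\in C$ with $\mathcal N(p)=\{n_1,\dots,n_q\}$ finite. At interior points, we take $q=0$.

A **$(\beta,\varepsilon)$-frame** on $\mathbb B(p,\rho)$ is a family of continuous unit vector fields $\nu_1,\dots,\nu_q$ on this ball with two properties.

1. We have $|\nu_j-n_j|\le\beta$. Either the $n_j$ are linearly independent, or $\nu_j\equiv n_j$ for all $j$.
2. For $y\in C\cap\mathbb B(p,\rho)$, every element of $N_C(y)$ can be written as $\sum\alpha_j\nu_j(y)$ with $\alpha_j\ge0$, where
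$$\alpha_j>0\ \Longrightarrow\ \langle\nu_j(y),y'-y\rangle\le\varepsilon\quad\text{for all }y'\in C.\tag{5.1}$$

Put $\Omega(y,r)=\max_j\operatorname{diam}\nu_j(\mathbb B(y,r))$, with $\Omega=0$ if $q=0$.

**Lemma 5.1.** Let $\lambda<\mu(\mathcal N(p))$. There are $\beta,c_2>0$, depending only on $\mathcal N(p)$, $\lambda$, and $K$, with the following property. Take any $(\beta,\varepsilon)$-frame on $\mathbb B(p,\rho)$ and any $0<r\le\rho/2$. If two solutions satisfy $|v-p|\le\rho/2$ and $|\delta|,|v-v'|\le r$ on $[s,t]$, then
$$|\delta(t)|\le c_2\Big(|\delta(s)|+\varepsilon+d_\Xi(\eta,\eta')+\int_s^t\big(\Omega(v,r)+|g-g'|\big)\,d\tau\Big).\tag{5.2}$$

*Proof.* Choose $\lambda<\lambda_1<\lambda_2<\mu(\mathcal N(p))$ and a $\lambda_2$-flat norm $W$.

**Step 1: Straightening the normals.** Let $\chi_r$ be a standard mollifier supported in $\mathbb B(0,r)$, and set $\bar\nu_j(\tau)=(\chi_r*\nu_j)(v(\tau))$. Write $\Omega=\Omega(v(\tau),r)$. Using (3.1) and $\int\nabla\chi_r=0$, we obtain
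$$|\bar\nu_j-n_j|\le\beta,\qquad|\bar\nu_j-\nu_j(v)|,\ |\bar\nu_j-\nu_j(v')|\le\Omega,\qquad|\dot{\bar\nu}_j|\le c\,\Omega/r.$$

Let $M(\tau)$ be the linear map that sends each $\bar\nu_j(\tau)$ to $n_j$ and fixes $\mathcal N(p)^\perp$ pointwise. For a constant frame it is the identity. Otherwise it is well defined for small $\beta$, by linear independence. In both cases,
$$|M-\mathrm{Id}|\le c\beta,\qquad|\dot M|\le c\,\Omega/r.$$

Decompose $\xi=\sum\alpha_j\nu_j(v)$ and $\xi'=\sum\alpha'_j\nu_j(v')$ as in (5.1). Since $\dot\delta=\xi'-\xi+g-g'$, the function $z=M\delta$ satisfies
$$\dot z=\sum_j\alpha_j'n_j+\sum_j\alpha_j(-n_j)+e,\qquad|e|\le c(\Omega+|g-g'|).\tag{5.3}$$
For independent $n_j$, we used that the coefficients are bounded by (3.1). For a constant frame, $e=g-g'$ and no such bound is needed.

**Step 2: The normal terms do not increase $W$.** Put $\varepsilon'=\varepsilon+Kd_\Xi(\eta,\eta')$. By $H(\gamma)$,
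$$|\delta-(v-v')|\le\lambda|\delta|+Kd_\Xi(\eta,\eta').$$
If $\alpha_j'>0$, then (5.1) gives $\langle\nu_j(v'),\delta\rangle\le\lambda|\delta|+\varepsilon'$. For small $\beta$, this implies $\langle n_j,z\rangle\le\lambda_1|z|+\varepsilon'$. In the same way, $\alpha_j>0$ implies $\langle-n_j,z\rangle\le\lambda_1|z|+\varepsilon'$.

By (2.2), (5.3), and sublinearity of $W'(z;\cdot)$,
$$\frac d{d\tau}W(z)\le c(\Omega+|g-g'|)\quad\text{a.e. on }\{|z|>\varepsilon'/(\lambda_2-\lambda_1)\}.$$
Integrate from the last time in $[s,t]$ at which $|z|\le\varepsilon'/(\lambda_2-\lambda_1)$, or from $s$ if there is none. Since $W(z)$ and $|\delta|$ are comparable, (5.2) follows. ∎

**Proposition 5.1.** Suppose that $\partial C$ is $C^1$ or that $d=2$. If $\lambda<\mu_C$, then $C$ is $\lambda$-stable.

*Proof.* Since $\mu_C>0$, there is no ladder. In the plane there are also only finitely many corners. Indeed, their arcs of unit normals have disjoint interiors, and their lengths are bounded below by Lemma 2.2(iii).

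By Lemma 3.2, it suffices to construct a ladder from two distinct matched solutions with $\eta=\eta'$. Let $t_*$ be the last time at which $D=0$, and put $p=v(t_*)$. If $p$ were interior, then $\dot\delta=g-g'$ near $t_*$, and (3.2) with Grönwall's inequality would contradict the choice of $t_*$. So $p\in\partial C$.

**Step 1: Frames.** In suitable orthonormal coordinates centered at $p$, the set $C$ is locally the epigraph of a Lipschitz convex function. Let $\pi$ be the vertical projection onto its graph, and let $L$ be a Lipschitz constant of $\pi$ near $p$. Take $\beta$ from Lemma 5.1.

If $p$ is not a corner, the unit normal $n$ is continuous near $p$. Then $\nu_1=n\circ\pi$ is a $(\beta,0)$-frame on a small ball.

If $p$ is a corner, then $d=2$. Let $n[a]$ be the normal at abscissa $a\neq0$. Its one-sided limits at $0$ are the two elements of $\mathcal N(p)$. For small $h>0$ and $y$ with abscissa $a$, put
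$$\nu_1(y)=n[\max\{a,h\}],\qquad\nu_2(y)=n[\min\{a,-h\}].$$
At a boundary point with $|a|\ge h$, the normal is one of these vectors. If $|a|<h$, every normal is a nonnegative combination of $n[h]$ and $n[-h]$, by monotonicity of slopes. These two vectors are normals at points within $2Lh$ of $y$. We thus obtain a $(\beta,2Lh)$-frame on a ball independent of $h$.

**Step 2: The time spent at each scale.** For large $k$, let $t_k$ be the first time at which $|\delta|=2^{-k}$. Then $t_k\downarrow t_*$. Fix an integer $i\ge1$ with $c_2(1+2L)2^{-i}\le1/4$.

Apply (5.2) on $[t_{k+i},t_k]$ with $r=2^{1-k}$ and $h=2^{-k-i}$. Let $\Omega_k$ be the maximum of $\Omega(v,r)$ on this interval, attained at time $s_k$. By (3.2),
$$2^{-k}\le\tfrac14\,2^{-k}+c_2(t_k-t_{k+i})(\Omega_k+c_12^{-k}).$$
For large $k$, this gives $2^{-k}/\Omega_k\le2c_2(t_k-t_{k+i})$. Also $|s_k-s_{k+1}|\le t_k-t_{k+i+1}$. Hence
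$$\sum_k\Big(|v(s_k)-v(s_{k+1})|+\frac{2^{-k}}{\Omega_k}\Big)<\infty.\tag{5.4}$$

**Step 3: The ladder.** There is a segment $J_k\subset\mathbb B(v(s_k),2^{1-k})$ at whose endpoints the values of $n\circ\pi$ differ by $\Omega_k$. In the corner case, we obtain it by discarding the part on which the relevant $\nu_j$ is truncated. Then $J_k$ lies in $\{a\ge h\}$ or in $\{a\le-h\}$.

Put $k'=k+i+3$ and divide $J_k$ into $N=\lceil2^{i+5}L\rceil$ equal parts. Their images under $\pi$ have diameter at most $2^{-k'}$. So some $y_{k'}\in\pi(J_k)$ satisfies
$$\omega(y_{k'},2^{-k'})\ge\Omega_k/N,\qquad|y_{k'}-\pi(v(s_k))|\le L2^{1-k}.$$
By (5.4), the series in Definition 2.2 converges.

The balls $\mathbb B(y_{k'},2^{2-k'})$ shrink to $p$. In the corner case they have radius $h/2$, so each lies strictly on one side of the corner. Thus $\omega(y_{k'},2^{2-k'})\to0$. We have found a ladder, a contradiction. ∎

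Call $C$ **regular** if it is a polyhedron, or a finite intersection of closed convex sets with $C^{1,1}$ boundaries whose active normals are linearly independent at each point of $C$.

A regular set has no ladder. Indeed, a ladder converges, and its first defining condition forces the normals on $\mathbb B(y_k,2^{-k})$ to come from a single face for large $k$. Then $\omega(y_k,2^{-k})\le c2^{-k}$, and the series diverges.

**Proposition 5.2.** Let $C$ be regular and $\lambda<\mu_C$. Then $C$ is $\lambda$-stable. Moreover, on each bounded subset of $\Xi$,
$$\mathcal H(\mathcal S(\eta),\mathcal S(\eta'))\le c\,d_\Xi(\eta,\eta').\tag{5.5}$$

*Proof.* For every $\beta>0$, each $p\in C$ has a Lipschitz $(\beta,0)$-frame on some ball $\mathbb B(p,\rho_p)$. For a polyhedron, use the constant facet normals. Otherwise, compose each active normal with the vertical projection onto the corresponding boundary. Choose $\beta$ as in Lemma 5.1.

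For bounded parameters, all values $v(t)$ lie in one compact subset of $C$. Cover it by finitely many balls $\mathbb B(p,\rho_p/4)$, and consider matched solutions.

By (3.1) and (3.2), there is $\tau>0$ such that Lemma 5.1 applies with $r=c_1D(t)$ whenever $D(s)\le\tau$, $s\le t\le s+\tau$, and $D(t)>0$. Since $\Omega(v,r)\le cr$, we obtain
$$D(t)\le c\big(D(s)+\tau D(t)\big),$$
with $c$ independent of $\tau$. After decreasing $\tau$, this gives $D(t)\le2cD(s)$.

We have $D(0)\le(1+K)d_\Xi(\eta,\eta')$. Iterating $\lceil b/\tau\rceil$ times yields $D(b)\le c_3d_\Xi(\eta,\eta')$, provided the right side is at most $\tau$. For larger $d_\Xi(\eta,\eta')$, a bound of the same form follows from (3.1). Lemma 3.2 and (3.2) now give both assertions. ∎

**Theorem 5.1.** Every closed convex set $C\subsetneq\mathbb R^d$ with nonempty interior satisfies $\lambda_*(C)\le\mu_C$. For each $\lambda\in(\mu_C,1)$, properties (S1)–(S3) all fail for some data with $F=G=\{0\}$. If $\partial C$ is $C^1$, or $d=2$, or $C$ is regular, then
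$$\lambda_*(C)=\mu_C.$$

*Proof.* The first two assertions follow from Lemma 4.1 and Propositions 4.1 and 4.2. Equality follows from Propositions 5.1 and 5.2. ∎

**Theorem 5.2.** Let $C$ be as in Theorem 5.1.

(i) $\lambda_*(C)=1$ if and only if $\partial C$ is $C^1$ and contains no ladder.

(ii) If $\partial C$ is $C^1$, then $\lambda_*(C)\in\{0,1\}$. Otherwise $\lambda_*(C)\le1/\sqrt2$.

(iii) If some tangent cone of $C$ is not polyhedral, then $\lambda_*(C)=0$.

(iv) Let $d=2$. If $\partial C$ contains a ladder, then $\lambda_*(C)=0$. Otherwise,
$$\lambda_*(C)=\inf_p\min\{\sin(\vartheta_p/2),\cos(\vartheta_p/2)\},$$
where $p$ ranges over the corners, $\vartheta_p$ is the interior angle at $p$, and $\inf\emptyset=1$.

*Proof.* By Lemma 2.2, $\mu$ equals $1$ for a single normal and is at most $1/\sqrt2$ for two nonparallel normals. Distinct elements of $\mathcal N(p)$ are nonparallel because $C$ has interior. An infinite set of unit normals contains arbitrarily close pairs, so its value of $\mu$ is $0$. Theorem 5.1 now gives (i)–(iii), and with Lemma 2.2(iii) it gives (iv). ∎

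## 6. Examples and Illustrations

**Example 6.1 (Smooth Sets).** Suppose the normal has a modulus of continuity $\varpi$ with $\int_0^1dr/\varpi(r)=\infty$. Since $\omega(y,r)\le\varpi(2r)$, there is no ladder and the margin is $1$. This covers the $\ell_q$ balls with $2\le q<\infty$.

For $1<q<2$ and $d\ge2$, the $\ell_q$ ball satisfies $\omega(e_1,r)\ge cr^{q-1}$ for small $r$. The constant sequence $y_k=e_1$ is a ladder, so the margin is $0$.

Finally, take a planar body that is $C^2$ except at one point, near which its boundary is the graph of $a^2\big|\log|a|\big|^\alpha$, with $\alpha>0$. Its normal has modulus of order $r|\log r|^\alpha$, and this order is attained at that point. The margin is $1$ for $\alpha\le1$ and $0$ for $\alpha>1$.

**Example 6.2 (Corners).** Lemma 2.2(ii) gives margin $1/\sqrt d$ for cubes and orthants. Theorem 5.2 gives margin $0$ for a circular cone in $\mathbb R^3$, and $\sin(\pi/N)$ for the regular $N$-gon with $N\ge4$. Thus the margins of regular polygons tend to $0$, although the limiting disc has margin $1$.

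**Example 6.3 (The Benchmarks of [4]).** The half-line, quadrant, and ball in [4, Section 6] have margins $1$, $1/\sqrt2$, and $1$. The feedback constants used there are at most $0.55$. The trajectories are bounded by Grönwall's inequality, so truncating the data outside a large ball places them under our hypotheses. Estimate (5.5) therefore proves the first-order perturbation bounds observed numerically in [4].

For the ball, this does not follow from hypothesis $H(\widetilde B)$(iv) of [4], although that hypothesis is asserted there. It requires
$$\langle\xi_1-\xi_2,u_1-u_2\rangle\ge-\varrho(t)|u_1-u_2|^2\qquad\text{for }\xi_i\in N_{C+\gamma(t,u_i)}(u_i).$$
Taking $\xi_2=0$ and scaling $\xi_1$ shows that $\xi_1$ must be normal at $u_1$ to the feasible set $\{u:u\in C+\gamma(t,u)\}$.

In the benchmark, $\gamma(t,u)=\alpha(t)+0.3Pu$ with $P$ a cyclic permutation matrix, so the feasible set is an ellipsoid. The hypothesis would make every unit vector $n$ parallel to $(\mathrm{Id}-0.3P)^\top n$, which is false.

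**Example 6.4 (Transversality Cannot Be Dropped).** Let $C=\{y\in\mathbb R^3:y_3\ge\max(|y_1|,y_2^2)\}$. Each face has a Lipschitz normal, and normals of different faces make angles in $[\pi/4,\pi/2]$. Every $\mathcal N(p)$ has at most two elements. Hence $\mu_C\ge\sin(\pi/8)$.

Nevertheless, $\lambda_*(C)=0$. Fix $\lambda\in(0,1)$, let $a>0$ be small, and put $r=a^2/16$. Each ball of radius $4r$ about $(0,a,a^2)$ or $(\pm2a^2,a,2a^2)$ meets only one face. The normals at these three points satisfy
$$s(0,2a,-1)-\tfrac s2(1,0,-1)-\tfrac s2(-1,0,-1)=2as\,e_2 .$$
Repeat these three edges $N=\lceil5/(\lambda a)\rceil$ times, with $s=r/(2aN)\le\lambda r/10$. By (2.1), this gives a $\lambda$-chain from $re_2$ to $2re_2$, of cost $O(Na^2)=O(\sqrt r)$. Moving the base points to the next dyadic scale also costs $O(\sqrt r)$. Summing over the scales gives a $\lambda$-escape.

## 7. Conclusion and Outlook

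The condition $\lambda<1$ guarantees uniqueness and continuity of solution sets and optimal values exactly when the translated set has a $C^1$ boundary without ladders. A ladder permits failure for arbitrarily small feedback, while a corner lowers the threshold to at most $1/\sqrt2$. Two questions are left open.

(i) **Degenerate corners.** For nonsmooth, nonregular sets in dimension $d\ge3$, we have only the upper bound $\mu_C$. Example 6.4 shows that it need not be attained.

(ii) **Restricted feedback.** Our counterexamples use Lipschitz feedback, as permitted by the pseudo-distance hypothesis of [4]. The margin for linear or smooth feedback may be larger.
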